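# Second Order Asymptotic Results for MRR1 using PRESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model robust estimate MRR1 mixes a parametric fit with a nonparametric one. We expand the regret of the PRESS mixing parameter, that is, its excess loss over the best mixture. We assume a fixed design, a regular parametric fit and linear smoother, and independent errors with uniformly integrable squares. If $\gamma_n$ is the smoother's rate and $\delta_n$ the parametric model's error, the estimate converges at rate $n^{-1/2}+\min(\delta_n,\gamma_n)$, with regret $O_p(n^{-1}+\gamma_n^6)$. When $n\gamma_n^6\to0$ and a Lindeberg type condition holds, $n$ times the regret is asymptotically an explicit multiple of $\chi_1^2$.

For normal errors, a least squares parametric fit and a nondegenerate smoother, no data driven mixing parameter has a smaller multiple in the local minimax sense. If the error variance is unknown and the smoother's variance has order $\gamma_n^2$, the term $\gamma_n^6$ is also unavoidable over the mean vectors for which the smoother has rate $\gamma_n$.

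## Part 1a Asymptotic Results for the PRESS Mixing Parameter

Allen's (1971) PRESS criterion judges a regression fit by how well it predicts each response from the others. We observe $Y_i=\theta(x_i)+\epsilon_i$ at $n$ fixed points and identify a function with its vector of values. Write $|y|^2=y^\top y$ and $\|y\|^2=|y|^2/n$.

From a parametric fit $\hat f$ and a nonparametric fit $\hat g$, MRR1 forms $\hat\theta(\lambda)=\lambda\hat f+(1-\lambda)\hat g$. Let $\tilde f_i$ and $\tilde g_i$ be the fits at $x_i$ computed without the $i$th pair, and put $u=\hat g-\hat f$ and $\tilde u=\tilde g-\tilde f$. Then $\mathrm{PRESS}(\lambda)=|Y-\tilde g+\lambda\tilde u|^2$. This criterion and the loss $\|\hat\theta(\lambda)-\theta\|^2$ are convex quadratics, minimized respectively at

$$\hat\lambda^P=\frac{(\tilde g-Y)^\top\tilde u}{|\tilde u|^2},\qquad \lambda^*=\frac{(\hat g-\theta)^\top u}{|u|^2}.$$

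The *regret* of a mixing parameter is

$$\rho(\lambda)=\|\hat\theta(\lambda)-\theta\|^2-\|\hat\theta(\lambda^*)-\theta\|^2=(\lambda-\lambda^*)^2\|u\|^2 .$$

We use the following conditions. Every quantity, including $\theta$, may depend on $n$. The operator, Frobenius and nuclear norms are written $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**C1.** The errors are independent with mean zero, their variances $\sigma_i^2$ are bounded away from zero, and the $\epsilon_i^2$ are uniformly integrable. Put $\Omega=\operatorname{diag}(\sigma_i^2)$.

**C2.** $\hat g=SY$ for a nonrandom matrix $S$, and $\hat g_i=S_{ii}Y_i+(1-S_{ii})\tilde g_i$. With $k_n=\|S\|_F^2$ and $v_n=k_n/n$, we have $k_n\to\infty$, $\|S\|_{op}=O(1)$ and $\max_i|S_{ii}|=O(v_n)$.

**C3.** $\gamma_n^2=E\|\hat g-\theta\|^2\to0$.

**C4.** For some nonrandom $f_0$, $\delta_n=\|\theta-f_0\|=O(1)$ and
$$\|\hat f-f_0\|=O_p(n^{-1/2}),\qquad \epsilon^\top(\hat f-f_0)=O_p(1),\qquad \|\tilde f-\hat f\|=O_p(n^{-1}).$$

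The deletion identity in C2 holds for kernel, local polynomial, spline and series smoothers with their tuning held fixed. The smoother's variance has order $v_n$, so $v_n=O(\gamma_n^2)$.

The first two displayed bounds in C4 hold for any fit, linear or not, of the form $f_0+W\epsilon+r$ with $W$ nonrandom, $\max|W_{ij}|=O(n^{-1})$ and $\|r\|=O_p(n^{-1})$. By a *least squares fit* we mean $\hat f=PY$, where $P$ is an orthogonal projection of fixed rank $p$ and $\max P_{ii}=O(n^{-1})$. It satisfies C4 with $f_0=P\theta$ whenever $\delta_n$ is bounded, because $\tilde f_i-\hat f_i=-P_{ii}(Y_i-\hat f_i)/(1-P_{ii})$.

Put $\mu_n=\min(\delta_n,\gamma_n)$. Theorems 3.B.2 and 3.B.4 of Starnes (1999), which build on Burman and Chaudhuri (1992), amount to

$$\|\hat\theta(\hat\lambda^P)-\theta\|=O_p(n^{-1/2}+\mu_n+\gamma_n^2).\tag{1}$$

His Lemmas 3.b.4 and 3.b.5 correspond to a regret of $O_p(n^{-1}+\gamma_n^4)$. He attributes the extra term to cross validation and concludes that PRESS is less efficient than a competing rule. We remove $\gamma_n^2$ from (1), identify the leading terms of the regret, and prove lower bounds for all rules in Part 1b. Our conditions replace his A1–A6 and are not derived from them.

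The starting point is the exact identity

$$(\lambda^*-\hat\lambda^P)\,|\tilde u|^2=\epsilon^\top\tilde u-T_n,\qquad T_n=(\tilde g-\lambda^*\tilde u-\theta)^\top\tilde u .\tag{2}$$

We treat its three pieces in turn. Define

$$b=\theta-f_0,\qquad q=S\theta-\theta,\qquad a=b+q,\qquad H=\operatorname{diag}(S_{ii}),$$

$$D_n=|a|^2+\operatorname{tr}(S\Omega S^\top),\qquad V_n=a^\top\Omega a+\tfrac12\|\Omega^{1/2}(S+S^\top)\Omega^{1/2}\|_F^2,\qquad \kappa_n=\frac{V_n}{D_n}.$$

Note that $\kappa_n\le2\max\sigma_i^2$. With a common variance, $\kappa_n=\sigma^2\{1+\sigma^2\operatorname{tr}(S^2)/D_n\}$.

**Lemma 1.a.1:** Under C1–C4, $|u|^2/D_n$ and $|\tilde u|^2/D_n$ tend to one in probability.

In particular, $\hat\lambda^P$ and $\lambda^*$ are well defined with probability tending to one. The next lemma isolates the random part of (2).

**Lemma 1.a.2:** Let $N_n=a^\top\epsilon+\sum_{i\ne j}S_{ij}\epsilon_i\epsilon_j$. Under C1–C4,
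$$\epsilon^\top\tilde u=N_n+o_p(\sqrt{D_n}),\qquad EN_n^2=V_n+o(D_n).$$
Suppose also that $\kappa_n\to\kappa$, and that the errors are normal or $\max a_i^2=o(D_n)$. Then $N_n/\sqrt{D_n}\Rightarrow N(0,\kappa)$.

The condition on $a$ holds whenever $E\hat g$ and $f_0$ are bounded.

The remaining piece $T_n$ measures the effect of deletion. A bound that uses only the length of $\tilde g-\hat g$ produces the term $\gamma_n^2$ in (1). Most of that vector is noise nearly orthogonal to $\tilde u$, however, and what survives is nonrandom to first order. Set

$$\bar w=\frac{a^\top b}{D_n},\qquad \bar J=2a^\top Hq+2\operatorname{tr}(S^\top HS\Omega)-\operatorname{tr}(H^2\Omega),\qquad B_n=\bar w\bar J-b^\top Hq,$$

$$\eta_n=\begin{cases}nv_n\mu_n^4,&\text{if }Sf_0=f_0,\\ nv_n\mu_n^2(\mu_n^2+v_n),&\text{otherwise.}\end{cases}$$

In both cases $\eta_n=O(nv_n\gamma_n^4)=O(n\gamma_n^6)$.

**Lemma 1.a.3:** Under C1–C4,
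$$\frac{T_n-B_n}{\sqrt{D_n}}=o_p(1+\sqrt{\eta_n}),\qquad \frac{B_n}{\sqrt{D_n}}=O(\sqrt{\eta_n}).$$

These lemmas yield the two theorems below. Appendix 1a contains all the proofs for this part.

**Theorem 1.A.1:** Under C1–C4,
$$|u|\,(\lambda^*-\hat\lambda^P)=\frac{N_n-B_n}{\sqrt{D_n}}+o_p(1+\sqrt{\eta_n}).$$
Consequently,
$$\|\hat\theta(\hat\lambda^P)-\theta\|^2=\min_{\lambda\in\mathbb R}\|\hat\theta(\lambda)-\theta\|^2+O_p\Big(\frac{1+\eta_n}{n}\Big)$$
and
$$\|\hat\theta(\hat\lambda^P)-\theta\|=O_p(n^{-1/2}+\mu_n).$$

A correct model therefore gives the parametric rate however slowly the smoother converges. The bound (1) gives this only when $\gamma_n=O(n^{-1/4})$.

**Theorem 1.A.2:** Assume C1–C4, and that the errors are normal or $\max a_i^2=o(D_n)$. If $\eta_n=O(1)$, $\kappa_n\to\kappa$ and $B_n/\sqrt{D_n}\to\beta$, then
$$n\rho(\hat\lambda^P)\Rightarrow(\sqrt\kappa\,Z-\beta)^2,\qquad Z\sim N(0,1).$$
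In particular, if $\eta_n\to0$ the limit is $\kappa\chi_1^2$.

**Corollary 1.a.1:** Assume C1–C3, a least squares fit, a common variance $\sigma^2$, $P\theta=S\theta=\theta$, and $\kappa_n\to\kappa$. Then
$$n\|\hat\theta(\hat\lambda^P)-\theta\|^2\Rightarrow\sigma^2\chi_p^2+\kappa\chi_1^2,$$
with independent summands. For symmetric $S$, $\kappa=2\sigma^2$.

An example shows that all the terms in the expansion occur. Take a regular grid of $n$ points in $[0,1]^d$, a fixed $\theta\in C^2([0,1]^d)$, and identically distributed errors with variance $\sigma^2$. Let $\hat f$ be the least squares cubic. Let $\hat g$ be local linear regression with the product Epanechnikov kernel and bandwidth $h=n^{-1/(d+4)}$. Conditions C1–C4 hold, with $v_n\asymp\gamma_n^2\asymp h^4$.

If $\theta$ is cubic, MRR1 converges at rate $n^{-1/2}$ in every dimension, whereas (1) gives this only for $d\le4$. Otherwise, let $f_\infty$ be the $L^2$ projection of $\theta$ on the cubics, and put

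$$\beta=\frac{(3/4)^d\int(\theta-f_\infty)\nabla^2\theta}{10\,\{\int(\theta-f_\infty)^2\}^{1/2}} .$$

Then

$$\begin{cases}n\rho(\hat\lambda^P)\Rightarrow\sigma^2\chi_1^2,&d\le7,\\ n\rho(\hat\lambda^P)\Rightarrow(\sigma Z-\beta)^2,&d=8,\\ n^{12/(d+4)}\rho(\hat\lambda^P)\to\beta^2\ \text{in probability},&d\ge9.\end{cases}\tag{3}$$

The constant $\beta$ can be nonzero. Integration by parts shows this for any nonzero $\theta$ that is orthogonal to the cubics and supported in the open cube. So the term $\gamma_n^6$ is present even at a fixed smooth function.

## Part 1b Lower Bounds for Data Driven Mixing Parameters

We next ask whether another rule could have smaller regret. A *selector* is any measurable real function $\check\lambda$ of $Y$. Throughout this part the errors are normal, $\hat f$ is a least squares fit, and we add one condition.

**C5.** For some $c>0$, $\|S+S^\top\|_F^2\ge ck_n$ and $\operatorname{tr}S\ge ck_n$.

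This holds in the example, and for every symmetric $S$ with eigenvalues in $[0,1]$. It keeps $\kappa_n=\kappa_n(\theta)$ bounded away from zero, uniformly in $\theta$.

Call a sequence of radii $r_n$ *admissible* if
$$\frac{nr_n^2}{1+\|S\|_*/\sqrt{k_n}}\to\infty .$$
Since $\|S\|_*\le\sqrt{nk_n}$, it is enough that $n^{1/4}r_n\to\infty$. For symmetric nonnegative definite $S$, it is enough that $nr_n^2/\sqrt{k_n}\to\infty$.

**Theorem 1.B.1:** Assume normal errors, a least squares fit, and C1–C5 at $\theta=\theta_0$. Let $r_n$ be admissible. For every $x>0$ and every sequence of selectors, even one that knows $\theta_0$ and $\Omega$,
$$\liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le r_n}\Pr\nolimits_\theta\{n\rho(\check\lambda)>x\kappa_n(\theta)\}\ \ge\ \Pr(\chi_1^2>x).$$
If also $nv_n\{\gamma_n(\theta_0)+r_n\}^4\to0$, then for $\check\lambda=\hat\lambda^P$ the probability converges to $\Pr(\chi_1^2>x)$ uniformly over the same ball.

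Radii meeting both requirements exist whenever $nv_n\gamma_n^4\to0$; one choice is $r_n=n^{-1/4}v_n^{-1/8}$. In that range PRESS attains the best possible constant, and it does so without knowing or modelling the error variances. In the example this covers $d\le7$.

Beyond that range an unknown variance imposes a larger regret. Let $\bar\delta_n=O(1)$ and $2v_n\le\bar\gamma_n^2\to0$, and put $\bar\mu_n=\min(\bar\delta_n,\bar\gamma_n)$. Let $\mathcal C_n$ consist of the models with independent $N(0,\sigma^2)$ errors for which $\sigma^2\in[\frac12,1]$, $\delta_n\le\bar\delta_n$ and $\gamma_n\le\bar\gamma_n$.

**Theorem 1.B.2:** Assume C2, C5, a least squares fit, and that $\bar\mu_n$ is admissible. There is $c_0>0$ such that every sequence of selectors satisfies
$$\liminf_{n\to\infty}\ \sup_{\mathcal C_n}\Pr\{\rho(\check\lambda)\ge c_0(n^{-1}+v_n\bar\mu_n^4)\}\ge\tfrac12 .$$
If $SP=P$ or $v_n=O(\bar\mu_n^2)$, then $\rho(\hat\lambda^P)=O_p(n^{-1}+v_n\bar\mu_n^4)$ uniformly over $\mathcal C_n$.

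Under either of the last two conditions, PRESS thus attains the minimax order of regret without knowledge of $\bar\delta_n$ or $\bar\gamma_n$. Both theorems are proved in Appendix 1b.

## Comments

Under the conditions above, cross validating the mixing parameter costs nothing in the rate of MRR1. For normal errors and $nv_n\gamma_n^4\to0$, it also costs nothing at second order compared with any other selector.

Adaptation between the two rates is an established idea. It goes back to Burman and Chaudhuri (1992), and Fan and Ullah (1999) studied the limit distribution of a combined parametric and kernel estimate. Hansen and Racine (2012) proved that the loss of jackknife averaging is asymptotic to the best loss, under conditions that exclude a correct model of fixed dimension. Bellec (2018), Tibshirani and Rosset (2019) and Peng (2025, 2026) give oracle inequalities and aggregation rates in work built on Mallows or Stein type criteria. Those results concern bounds on the remainder or its order. To our knowledge, the expansion with the drift $B_n$ and the optimality of the constant $\kappa_n$ are new.

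The closest analogues concern bandwidth selection. Härdle, Hall and Marron (1988) found a chi-square limit for the regret of cross validation, and Hall and Johnstone (1992) gave information bounds for selectors.

Several of our tools are borrowed:

- Limit theorems for quadratic forms with zero diagonal are classical (de Jong, 1987).
- For normal errors of common variance, $V_n$ is the variance in the second order Stein formula (Bellec and Zhang, 2021).
- Theorem 1.B.1 combines the Hájek–Le Cam argument with random perturbations of the mean, as used in nonparametric testing (Ingster, 1993).
- Theorem 1.B.2 hides a rough mean in the error variance, as in Wang, Brown, Cai and Levine (2008).

The results have limits. They are statements in probability, for a nonrandom smoother. The lower bounds concern mixing parameters under normal errors, and do not cover arbitrary estimates of $\theta$. The class $\mathcal C_n$ is defined through $\delta_n$ and $\gamma_n$, so a selector that exploits further smoothness might do better on a smaller class.

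## Appendix 1a

We drop the subscript $n$ where convenient, and begin with three facts about the errors.

**Lemma 1.a.4:** Assume C1, let $k\to\infty$, and let the vector $\ell$ and the matrix $W$ be nonrandom.

a) $E(\ell^\top\epsilon)^2=O(|\ell|^2)$. If $W$ has zero diagonal, $E(\epsilon^\top W\epsilon)^2=O(\|W\|_F^2)$.

b) If $\sum|W_{ii}|+\|W\|_F^2=O(k)$, then $\epsilon^\top W\epsilon=\operatorname{tr}(W\Omega)+o_p(k)$.

c) Let $W$ be symmetric with zero diagonal, with $|\ell|+\|W\|_F=O(1)$ and $\|W\|_{op}\to0$. Suppose the variance of $Q(\epsilon)=\ell^\top\epsilon+\epsilon^\top W\epsilon$ tends to $\kappa$. If the errors are normal or $\max|\ell_i|\to0$, then $Q(\epsilon)\Rightarrow N(0,\kappa)$.

*Proof.* Part a) follows by expanding the squares, since C1 makes the variances bounded.

In b), the off-diagonal part is $O_p(\sqrt k)$. In the diagonal part, split $\epsilon_i^2$ at a level $L$. The bounded portion has variance $O(L^2k)$. The centered remainder has mean absolute value $O(k)\sup_iE[\epsilon_i^2;\epsilon_i^2>L]$. Let $n$, and then $L$, tend to infinity.

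For c), first take normal errors. Diagonalization gives
$$Q=\sum_l\{\alpha_lZ_l+\omega_l(Z_l^2-1)\},$$
with independent standard normal $Z_l$, bounded $\sum(\alpha_l^2+\omega_l^2)$, and $\max|\omega_l|\to0$. Its log moment generating function is

$$\sum_l\Big\{\frac{t^2\alpha_l^2}{2(1-2t\omega_l)}-\tfrac12\log(1-2t\omega_l)-t\omega_l\Big\}=\frac{t^2}{2}\operatorname{Var}Q+o(1).\tag{4}$$

For general errors, truncate $\epsilon_i$ at $\pm L$ and center it, obtaining $\epsilon_i'$. Then
$$Q(\epsilon)-Q(\epsilon')=\ell^\top(\epsilon-\epsilon')+(\epsilon-\epsilon')^\top W(\epsilon+\epsilon')$$
has second moment $O(\sup_iE(\epsilon_i-\epsilon_i')^2)$. This vanishes as $L\to\infty$, uniformly in $n$.

For fixed $L$, replace the $\epsilon_i'$ one at a time by normal variables of the same variance. The form $Q$ is affine in its $i$th argument. The coefficient is independent of that argument and has third absolute moment $O(s_i^3)$, where $s_i^2=\ell_i^2+\sum_jW_{ij}^2$. By Taylor's theorem, the total change in $Ee^{\mathrm itQ}$ is $O(\sum s_i^3)$. This tends to zero because $\sum s_i^2=O(1)$ and $\max s_i\to0$. Apply the normal case and let $L\to\infty$. ∎

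For the remaining proofs, put
$$\xi=\hat f-f_0,\quad e=\hat g-\theta=q+S\epsilon,\quad \Delta_f=\tilde f-\hat f,\quad \Delta_g=\tilde g-\hat g,\quad G=\sqrt n\,\gamma_n,$$
and $K=H(I-H)^{-1}$. By C2, $\|K\|_{op}=O(v)$, $\|K-H\|_{op}=O(v^2)$ and $\Delta_g=K(e-\epsilon)$. Hence

$$|\xi|=O_p(1),\quad|\Delta_f|=O_p(n^{-1/2}),\quad|e|=O_p(G),\quad|\Delta_g|=O_p(v\sqrt n).\tag{5}$$

Since $G^2=|q|^2+\operatorname{tr}(S\Omega S^\top)$ and $a=b+q$,

$$k=O(\min(D,G^2)),\qquad |b|\le G+\sqrt D,\qquad G\le|b|+2\sqrt D.\tag{6}$$

Also $G=o(\sqrt n)$, $|b|=O(\sqrt n)$, and

$$v\sqrt n=\sqrt{vk}=o(\sqrt D),\qquad v\sqrt n\,|b|\le k\gamma_n+v\sqrt{nD}=o(D).\tag{7}$$

**Proof of Lemma 1.a.1.** We have $u=a+S\epsilon-\xi$. Lemma 1.a.4, with $W=S^\top S$ in part b), gives
$$|a+S\epsilon|^2=D+O_p(\sqrt D)+o_p(k).$$
By (5) and (7), $\xi$, $\Delta_f$ and $\Delta_g$ all have length $o_p(\sqrt D)$. ∎

**Proof of Lemma 1.a.2.** Put $S^\circ=S-H$. Then
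$$\tilde g-f_0=a+Kq+(I+K)S^\circ\epsilon,$$
so
$$\epsilon^\top\tilde u-N=\epsilon^\top Kq+\epsilon^\top KS^\circ\epsilon-\epsilon^\top\xi-\epsilon^\top\Delta_f .$$
The matrix $KS^\circ$ has zero diagonal, so the first two terms are $O_p(v|q|+v\sqrt k)=o_p(\sqrt D)$. The last two are $O_p(1)$ by C4.

Direct calculation gives $EN^2=V-2\sum S_{ii}^2\sigma_i^4=V+O(vk)$. For the limit law, use Lemma 1.a.4c) with $\ell=a/\sqrt D$ and $W=(S^\circ+S^{\circ\top})/(2\sqrt D)$. ∎

**Proof of Lemma 1.a.3.** Define
$$R=v\big(|b||q|+|\bar w|G\sqrt D\big).$$
By (6), $\bar J=O(vG\sqrt D)$, and so $B=O(R)$. We show that $T=B+o_p(\sqrt D+R)$ and that $R^2/D=O(\eta_n)$.

Let $w=1-\lambda^*$ and $z=\hat\theta(\lambda^*)-\theta=\xi-b+wu$. Then $z^\top u=0$ and $\tilde g-\lambda^*\tilde u-\theta=z+w\Delta_g+\lambda^*\Delta_f$. Therefore

$$T=(\xi-b)^\top\Delta_g+wJ+(\lambda^*\tilde u-z)^\top\Delta_f,\qquad J=2u^\top\Delta_g+|\Delta_g|^2-\Delta_f^\top\Delta_g.\tag{8}$$

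Both $|z|$ and $|\lambda^*||u|$ are at most $|e|$. By Lemma 1.a.1 and (5), the last term of $T$ is $O_p(\gamma_n)$.

*The first term.* Write $\Delta_g=Kq+K(S-I)\epsilon$. The quantities $\xi^\top\Delta_g$ and $b^\top K(S-I)\epsilon$ are $O_p(v\sqrt n)$, while $b^\top(K-H)q=O(vR)$. Thus

$$(\xi-b)^\top\Delta_g=-b^\top Hq+o_p(\sqrt D+R).\tag{9}$$

*The factor $w$.* We have
$$w|u|^2=(b-\xi)^\top u=a^\top b+b^\top S\epsilon-b^\top\xi-\xi^\top u=a^\top b+O_p(|b|+\sqrt D).$$
Hence

$$w=\bar w\{1+o_p(1)\}+O_p(\omega),\qquad \omega=|b|/D+D^{-1/2}.\tag{10}$$

*The factor $J$.* Expanding,
$$u^\top\Delta_g=a^\top Kq+a^\top K(S-I)\epsilon+q^\top KS\epsilon+\epsilon^\top S^\top KS\epsilon-\epsilon^\top S^\top K\epsilon-\xi^\top\Delta_g .$$
The two terms linear in $\epsilon$ are $O_p(v\sqrt D+vG)=o_p(vG\sqrt D)$. The last term is $O_p(v\sqrt n)$. Moreover,
$$|\Delta_g|^2=\epsilon^\top K^2\epsilon+O_p(v^2\sqrt n\,G),\qquad \Delta_f^\top\Delta_g=O_p(v),$$
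and $v^2\sqrt n\,G=o(vG\sqrt D)$ by (7).

Lemma 1.a.4b) applies to each of $S^\top KS/v$, $S^\top K/v$ and $K^2/v$. So the three quadratic forms equal their means up to $o_p(vk)=o_p(vG\sqrt D)$. Replacing $K$ by $H$ in these means and in $a^\top Kq$ costs $O(v^2G\sqrt D)$. Since $\operatorname{tr}(S^\top H\Omega)=\operatorname{tr}(H^2\Omega)$, we obtain

$$J=\bar J+o_p(vG\sqrt D)+O_p(v\sqrt n).\tag{11}$$

Multiplying (10) by (11) gives
$$wJ=\bar w\bar J+o_p(R)+O_p\big\{\omega vG\sqrt D+(|\bar w|+\omega)v\sqrt n\big\}.$$
As $|\bar w|\le|b|/\sqrt D$ and $G=O(\sqrt n)$, the expression in braces is $O(v\sqrt n\,|b|/\sqrt D+v\sqrt n)$. This is $o(\sqrt D)$ by (7). Together with (8) and (9), this proves $T=B+o_p(\sqrt D+R)$.

*The size of $R$.* We have $R\le2v|b|G$. The smaller of $|b|$ and $G$ is $\sqrt n\,\mu_n$, and by (6) the larger is at most $\sqrt n\,\mu_n+2\sqrt D$. Since $k=O(D)$,
$$R^2/D=O(nv^2\mu_n^2+nv\mu_n^4).$$

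Now suppose $Sf_0=f_0$. If $\delta_n^2\ge v$, then $v=O(\mu_n^2)$ and the first term is absorbed by the second. If $\delta_n^2<v$, then $\delta_n=O(\mu_n)$. Also $a=Sb$ and $q=(S-I)b$ have length $O(|b|)$, so $G^2=O(k)=O(D)$. It follows that $R=O(v|b|^2)$, and therefore $R^2/D=O(nv\mu_n^4)$. ∎

**Proofs of Theorems 1.A.1 and 1.A.2.** Multiply (2) by $|u|/|\tilde u|^2=D^{-1/2}\{1+o_p(1)\}$ and apply Lemmas 1.a.2 and 1.a.3. This gives the expansion. Its square is $n\rho(\hat\lambda^P)$, which is therefore $O_p(1+\eta_n)$.

The minimal loss is at most $\min(\|\hat f-\theta\|^2,\|\hat g-\theta\|^2)=O_p(n^{-1}+\mu_n^2)$, and $\eta_n/n=O(v\mu_n^2)$. This gives the rate. Theorem 1.A.2 follows from the expansion and the limit law in Lemma 1.a.2. ∎

**Proof of Corollary 1.a.1.** Here $a=b=q=0$, $\eta_n=B_n=0$ and $\xi=P\epsilon$. Since $\|PS\|_F=O(1)$,
$$\xi^\top u=\xi^\top PS\epsilon-|\xi|^2=O_p(1).$$
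Thus $|z|^2=|\xi|^2-(\xi^\top u)^2/|u|^2=|P\epsilon|^2+o_p(1)$, and
$$n\|\hat\theta(\hat\lambda^P)-\theta\|^2=|P\epsilon|^2+N^2/D+o_p(1).$$
The coordinates of $P\epsilon$ in an orthonormal basis of the range of $P$ are linear forms with coefficients $O(n^{-1/2})$. They are uncorrelated with $N$. Lemma 1.a.4c) and the Cramér–Wold device give joint normality. ∎

**Verification of the example.** The normalized local moment matrices are Riemann sums over windows that contain a full orthant of the kernel's support. They are therefore uniformly positive definite for large $n$. Hence the weights vanish outside the window, are $O\{(nh^d)^{-1}\}=O(h^4)$, and reproduce linear functions.

The absolute row and column sums are bounded, so $\|S\|_{op}=O(1)$. Each row sums to one and has $O(h^{-4})$ nonzero entries, so $v_n\asymp h^4$. Taylor's theorem gives $\max|q_i|=O(h^2)$. These facts yield C2 and C3, and the cubic fit has leverages $O(n^{-1})$.

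All but a fraction $O(h)$ of the points have their window inside the cube. At those points the weights are normalized kernel weights, and uniformly
$$S_{ii}=(3/4)^dh^4\{1+o(1)\},\qquad q_i=h^2\nabla^2\theta(x_i)/10+o(h^2).$$
Also $S_{ij}=S_{ji}$ for two such points. Thus $\operatorname{tr}S\asymp k_n$ and $\|S-S^\top\|_F^2=o(k_n)$, which gives C5.

If $\theta$ is not cubic, then $f_0\to f_\infty$ uniformly and $a$ is bounded. It follows that
$$D_n\sim n\textstyle\int(\theta-f_\infty)^2,\qquad \kappa_n\to\sigma^2,\qquad \bar w\to1 .$$
The terms $q^\top Hq$ and the two traces in $\bar J$ are $O(nh^8)$. So $B_n=b^\top Hq+o(nh^6)$, and $B_n/\sqrt{D_n}=\sqrt n\,h^6\{\beta+o(1)\}$. Finally, $\eta_n\asymp nh^{12}=n^{(d-8)/(d+4)}$. Theorems 1.A.1 and 1.A.2 now give (3). ∎

## Appendix 1b

Put $A=S-P$, so that $u=AY$ and $a=A\theta$.

**Proof of Theorem 1.B.1.** We construct priors under which choosing $\lambda$ amounts to estimating a normal location parameter.

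*The priors.* Let $a_0=A\theta_0$ and $D=D_n(\theta_0)$, and put
$$U=a_0^\top\Omega a_0+\tfrac12\|\Omega^{1/2}(A+A^\top)\Omega^{1/2}\|_F^2 .$$
Since $\|P\|_F=\sqrt p$, C5 gives $U\sim V_n(\theta_0)\asymp D$. Define
$$\alpha=\frac{\Omega^{1/2}a_0}{\sqrt U},\qquad\Gamma=\frac{\Omega^{1/2}(A+A^\top)\Omega^{1/2}}{\sqrt U},\qquad\Lambda=(\Gamma^2)^{1/2}.$$
Then $|\alpha|^2+\frac12\|\Gamma\|_F^2=1$ and $\|\Gamma\|_{op}\to0$.

Fix $y>\sqrt x$ and a positive integer $m$, and put $t_j=2jy$ for $0\le j\le m$. For $t\in\{t_0,\dots,t_m\}$, draw
$$\theta=\theta_0+\Omega^{1/2}\zeta,\qquad\zeta\sim N(t\alpha,\Sigma_t),\qquad\Sigma_t=t_m\Lambda+t\Gamma .$$
The matrix $\Sigma_t$ is nonnegative definite, and $\|\Sigma_t\|_{op}\to0$.

We have $E|\theta-\theta_0|^2=O(1+\|S\|_*/\sqrt k)$. By admissibility, $\theta$ lies in the ball with probability tending to one. Also
$$E|A(\theta-\theta_0)|^2=O(1+k\|\Sigma_t\|_{op})=o(D).$$
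With Lemma 1.a.1 at $\theta_0$, this shows that $|u|^2/D$ and $\kappa_n(\theta)D/U$ tend to one in probability.

*Reduction to estimating $t$.* Put $\bar\epsilon=\Omega^{-1/2}\epsilon$. Then
$$\frac{(\theta-\theta_0)^\top u}{\sqrt U}=\alpha^\top\zeta+\tfrac12\zeta^\top\Gamma\zeta+\frac{\zeta^\top\Omega^{1/2}A\Omega^{1/2}\bar\epsilon}{\sqrt U}.$$
The first two terms have variance $O(\|\Sigma_t\|_{op})$. Their means are $t|\alpha|^2$ and
$$\tfrac12t_m\operatorname{tr}(\Gamma\Lambda)+\tfrac t2\|\Gamma\|_F^2+o(1).$$
The third term has second moment $O\{(1+k\|\Sigma_t\|_{op})/U\}=o(1)$. The sum is therefore $t+\frac12t_m\operatorname{tr}(\Gamma\Lambda)+o_p(1)$.

Given a selector, define the statistic
$$\check t=\frac{(\hat g-\theta_0)^\top u-\check\lambda|u|^2}{\sqrt U}-\tfrac12t_m\operatorname{tr}(\Gamma\Lambda),$$
which does not depend on $t$. The formula for $\lambda^*$ gives $(\lambda^*-\check\lambda)|u|^2/\sqrt U=\check t-t+o_p(1)$. Hence
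$$n\rho(\check\lambda)/\kappa_n(\theta)=\{1+o_p(1)\}\{\check t-t+o_p(1)\}^2 .$$
Let $Q_t$ be the marginal law of $Y$. For each $j$ it follows that

$$\inf_{\|\theta-\theta_0\|\le r_n}\Pr\nolimits_\theta\{n\rho(\check\lambda)\le x\kappa_n(\theta)\}\le Q_{t_j}(|\check t-t_j|<y)+o(1).\tag{12}$$

*The likelihood ratios.* Under $Q_t$, $\Omega^{-1/2}(Y-\theta_0)\sim N(t\alpha,I+\Sigma_t)$. Work in an eigenbasis of $\Gamma$, with eigenvalues $\omega_l$. Put $s_l=1+t_m|\omega_l|$ and $\pi_l=t\omega_l/s_l$. Under $Q_0$ the coordinates are $\sqrt{s_l}Z_l$ with independent standard normal $Z_l$, and

$$\log\frac{dQ_t}{dQ_0}=\sum_l\Big\{-\tfrac12\log(1+\pi_l)+\frac{\pi_lZ_l^2}{2(1+\pi_l)}+\frac{t\alpha_lZ_l}{\sqrt{s_l}(1+\pi_l)}-\frac{t^2\alpha_l^2}{2s_l(1+\pi_l)}\Big\}.$$

Since $\max|\omega_l|\to0$, the mean of this sum is $-\frac{t^2}4\|\Gamma\|_F^2-\frac{t^2}2|\alpha|^2+o(1)=-t^2/2+o(1)$. Its centered part is
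$$t\sum_l\{\alpha_lZ_l+\tfrac12\omega_l(Z_l^2-1)\}+o_p(1).$$
The last sum has variance one and is asymptotically standard normal by (4).

Thus the ratios $L_j=dQ_{t_j}/dQ_0$ converge jointly in law to $\exp(t_jZ-t_j^2/2)$. They are uniformly integrable, because they and their limits are nonnegative with mean one. The events on the right of (12) are disjoint. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$\sum_{j=0}^mQ_{t_j}(|\check t-t_j|<y)\le E_{Q_0}\max_jL_j\ \longrightarrow\ \int\max_j\phi(s-t_j)\,ds=1+m\{2\Phi(y)-1\}.$$

Average (12) over $j$, then let $m\to\infty$ and $y\downarrow\sqrt x$. This proves the lower bound.

*Attainment.* Take any sequence of mean vectors in the balls. Along it,
$$\gamma_n\le\gamma_n(\theta_0)+O(r_n),\qquad \delta_n\le\delta_n(\theta_0)+r_n .$$
Since $nv_n\to\infty$, the additional hypothesis forces $\gamma_n(\theta_0)+r_n\to0$. So C1–C4 hold and $\eta_n\to0$. Every subsequence has a further subsequence on which $\kappa_n$ has a positive limit, and Theorem 1.A.2 applies there. Hence $n\rho(\hat\lambda^P)/\kappa_n\Rightarrow\chi_1^2$ along every such sequence, which is the asserted uniformity. ∎

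**Proof of Theorem 1.B.2.** The upper bound follows by applying Theorem 1.A.1 along arbitrary sequences of models in $\mathcal C_n$.

For the lower bound, put $\tau=c_1\bar\mu_n$. We have $\delta_n\le\|\theta\|$ and $\gamma_n^2\le v+(1+\|S\|_{op})^2\|\theta\|^2$. So we can fix $c_1>0$ such that every model with $\|\theta\|\le2\tau$ and $\sigma^2\in[\frac12,1]$ belongs to $\mathcal C_n$. We treat two subsequences separately.

First suppose $k\bar\mu_n^4\le1$, so that $n^{-1}+v\bar\mu_n^4\le2/n$. Apply Theorem 1.B.1 with $\theta_0=0$, $\Omega=I$, $r_n=\tau$, and $x$ the median of $\chi_1^2$. The claim follows because $\kappa_n$ is bounded away from zero.

Now suppose $k\bar\mu_n^4>1$, so that $n^{-1}+v\bar\mu_n^4\le2v\bar\mu_n^4$. Let $Y$ and $Y'$ be independent $N(0,I)$ vectors. The same $Y$ arises under two descriptions. In the first, $\theta=0$ and $\sigma^2=1$. In the second,
$$\theta=\tau^2Y+\tau\sqrt{1-\tau^2}\,Y'\sim N(0,\tau^2I),$$
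and $Y-\theta\sim N(0,(1-\tau^2)I)$ is independent of $\theta$. The second model lies in $\mathcal C_n$ with probability tending to one.

The two optimal parameters $\lambda_0^*$ and $\lambda_1^*$ satisfy
$$(\lambda_0^*-\lambda_1^*)|u|=\frac{\theta^\top u}{|u|}=\tau^2\frac{Y^\top AY}{|u|}+O_p(\tau).$$
Here $Y^\top AY=\operatorname{tr}S+O_p(\sqrt k)$ and $|u|^2=k\{1+o_p(1)\}$. Moreover, $\tau^2\sqrt k\ge c_1^2$ and $\tau\to0$. By C5, the displayed quantity exceeds $c\tau^2\sqrt k/2$ with probability tending to one.

On that event, any $\check\lambda(Y)$ has $n\rho(\check\lambda)\ge c^2\tau^4k/16$ under at least one description. So under one of the two, this inequality has probability at least $\frac12-o(1)$. Since $\tau^4k/n=c_1^4v\bar\mu_n^4$, the theorem follows. ∎

## References

Allen, D. M. (1971). The prediction sum of squares as a criterion for selecting predictor variables. Technical report, University of Kentucky.

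Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Burman, P. and Chaudhuri, P. (1992). A hybrid approach to parametric and nonparametric regression. Technical report, University of California, Davis.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.

Fan, Y. and Ullah, A. (1999). Asymptotic normality of a combined regression estimator. *J. Multivariate Anal.* 71.

Hall, P. and Johnstone, I. (1992). Empirical functionals and efficient smoothing parameter selection. *J. Roy. Statist. Soc. B* 54.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* 167.

Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83.

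Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Starnes, B. A. (1999). *Asymptotic Results for Model Robust Regression.* Ph.D. dissertation, Virginia Tech, Part 3b.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* 114.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.
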